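# A Short Proof of the PAC Guarantee for the Front-Door Estimator with Denominators Bounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Bhattacharyya, Tian and Vinodchandran state a finite-sample bound for the doubly robust generalized front-door estimator, in terms of χ² and χ⁴ divergences between the fitted and true distributions. We give a short proof by writing the estimator as a combination of two back-door scores. The proof uses their assumptions (bounded conditional second moments and overlap of the true distribution) and a lower bound on the estimator's two fitted denominators. That lower bound can be assumed, as in their back-door theorem, or enforced by flooring the denominators. Their front-door statement omits it, and we show that the statement is false without it.

## 1 INTRODUCTION

Suppose that a treatment $A$ and an outcome $Y$ share an unobserved cause. If a mediator $Z$ satisfies the front-door criterion given covariates $X$, the effect of $A$ on $Y$ is still identified [Pearl, 1995]:

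$$\psi^*=\mathbb E[Y\mid do(a^*)]=\mathbb E_x\sum_z \Pr(z\mid a^*,x)\sum_a \Pr(a\mid x)\,\mathbb E[Y\mid a,z,x]. \tag{1}$$

Fulcher et al. [2020] introduced a doubly robust estimator of (1), and Guo et al. [2023] analyzed its second-order remainder. Wang et al. bound its deviation probability by divergences between the fitted models and the truth. This bound is their main result, Theorem 2.4. Their paper does not include a proof, and we know of none elsewhere.

In this paper we prove the bound for discrete $A$ and $Z$, under their assumptions, when the fitted denominators are bounded below. For fixed $x$, the summand of (1) is a product of two back-door quantities: the effect of $A$ on $\mathbf 1[Z=z]$, and the effect of $Z$ on $Y$. The estimator is exactly the product rule applied to the two back-door scores. Its bias can therefore be read off from the one-line bias formula for a back-door score, and no separate front-door remainder calculation is needed. Overlap leaves only boundedly many relevant values of $z$, so we can treat them one at a time.

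The condition on the denominators is a correction to the printed statement, which we show to be false without it. Apart from this correction, we obtain the whole bound. We do not assume a binary treatment, a bounded outcome, a bounded fitted regression or small model errors.

## 2 OUR RESULTS

We write $A(x)$, $Z(a,x)$ and $Y(a,z,x)$ for the true conditional distributions, and put hats on their models. The models are fixed independently of the $n$ i.i.d. observations. Expectations over $a,z,x$ are under the observational distribution. Appendix B defines the estimators, and Appendix C contains the proofs.

Wang et al. do not define their divergences, so we use the standard ones:

$$\chi^k(\widehat P\|P)=\mathbb E_P\big(d\widehat P/dP-1\big)^k,\qquad k=2,4,$$

with value $\infty$ unless $\widehat P\ll P$. Our upper bounds use only $(\chi^2)^2\le\chi^4$, so they also hold if $\chi^4$ is read as $(\chi^2)^2$.

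**Back-door adjustment** The two elementary facts behind our main proof also give the back-door theorem of Wang et al. Here $Y(a,x)$ is the distribution of $Y$ given $A=a$ and $X=x$.

**Assumption 2.1.** *For all $x$, we have $\mathbb E_{Y(a^*,x)}Y^2\le V$, $\Pr[A(x)=a^*]\ge\mu>0$ and $\Pr[\widehat A(x)=a^*]\ge\mu$.*

**Theorem 2.2.** *Let $\alpha(x)=\chi^2(\widehat A(x)\|A(x))$ and $\eta(x)=\chi^2(\widehat Y(a^*,x)\|Y(a^*,x))$. Under Assumption 2.1, the back-door estimator satisfies, for every $\varepsilon>0$,*

$$\Pr[|\psi^{\rm BD}_n-\psi^{\rm BD}|>\varepsilon]<\frac1{\varepsilon^2}\,\mathcal O_{V,\mu}\Big(\frac{1+\mathbb E_x\eta}{n}+\mathbb E_x[\alpha\eta]\Big).$$

**Front-door adjustment** The next assumption is exactly that of Wang et al.

**Assumption 2.3.** *There are $\mu_A,\mu_Z>0$ such that, for all $a,z,x$,*

$$\mathbb E_{Y(a,z,x)}Y^2\le V,\qquad \Pr[A(x)=a^*]\ge\mu_A,\qquad \Pr[Z(a,x)=z]\ge\mu_Z\,\mathbf 1\big[\Pr[Z(a^*,x)=z]\ne0\big].$$

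Their bound involves two measures of model error:

$$D=\mathbb E_{a,z,x}\chi^2(\widehat Y\|Y)+\mathbb E_x\chi^2(\widehat A\|A)+\mathbb E_x\chi^2(\widehat Z^*\|Z^*)+\mathbb E_{a,x}\chi^2(\widehat Z\|Z),$$

$$\Delta=\sqrt{\mathbb E_{a,z,x}\chi^4(\widehat Y\|Y)}+\sqrt{\mathbb E_x\chi^4(\widehat A\|A)}+\sqrt{\mathbb E_x\chi^4(\widehat Z^*\|Z^*)}+\sqrt{\mathbb E_{a,x}\chi^4(\widehat Z\|Z)}.$$

Arguments are suppressed here, and $Z^*$ stands for $Z(a^*,x)$.

The estimator $\psi_n$ of Fulcher et al. divides by $\Pr[\widehat A(x)=a^*]$ and by $\Pr[\widehat Z(a,x)=z]$. Let $\widetilde\psi_n$ be the same estimator with these denominators floored at $\mu_A$ and $\mu_Z$. The floors are inactive when the models have the overlap required of the truth:

$$\Pr[\widehat A(x)=a^*]\ge\mu_A,\qquad \Pr[\widehat Z(a,x)=z]\ge\mu_Z\ \text{ whenever }\Pr[Z(a^*,x)=z]\neq0. \tag{2}$$

This is the front-door counterpart of the last condition in Assumption 2.1.

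**Theorem 2.4.** *Under Assumption 2.3,*

$$\mathbb E(\widetilde\psi_n-\psi^*)^2\le\mathcal O_{V,\mu_A,\mu_Z}\Big(\frac1n+\Delta^2\Big).$$

*If (2) also holds, the same is true of $\psi_n$, and hence for every $\varepsilon>0$,*

$$\Pr[|\psi_n-\psi^*|>\varepsilon]<\frac{1}{n\varepsilon^2}\,\mathcal O_{V,\mu_A,\mu_Z}(1+D)+\frac1{\varepsilon^2}\,\mathcal O_{V,\mu_A,\mu_Z}(\Delta^2). \tag{3}$$

*For $\widetilde\psi_n$, inequality (3) holds without (2).*

Inequality (3) is the bound of Wang et al., and the mean-squared bound shows that its term $D$ is redundant. They state (3) for $\psi_n$ under Assumption 2.3 alone. The next result shows that no proof of that literal statement exists.

**Proposition 2.5.** *For every $n$ and $\varepsilon>0$, there is an instance with binary $A,Z,Y$ that satisfies Assumption 2.3 with $V=1$ and $\mu_A=\mu_Z=\frac12$, has $D,\Delta\le1$, and has $\Pr[|\psi_n-\psi^*|>\varepsilon]\ge\frac18$. The instance can be chosen to satisfy either one of the two conditions in (2).*

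On these instances the right side of (3) is $\mathcal O(\varepsilon^{-2})$, so (3) fails for large $\varepsilon$. Thus neither condition in (2) can simply be dropped.

## 3 CONCLUSION

Under Assumption 2.3, and with denominators bounded below, the front-door guarantee follows from the back-door bias formula, a product identity and Cauchy–Schwarz. If the fitted models do not supply the lower bound, flooring them at the overlap constants gives the same guarantee.

## References

D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 22(4):581–586, 1951.

V. Chernozhukov, W. K. Newey, and R. Singh. A simple and general debiased machine learning theorem with finite-sample guarantees. *Biometrika*, 110(1):257–264, 2023.

D. Csillag, C. J. Struchiner, and G. T. Goedert. Generalization bounds for causal regression: Insights, guarantees and sensitivity analysis. arXiv:2405.09516, 2024.

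I. R. Fulcher, I. Shpitser, S. Marealle, and E. J. Tchetgen Tchetgen. Robust inference on population indirect causal effects: the generalized front door criterion. *Journal of the Royal Statistical Society B*, 82(1):199–214, 2020.

A. Guo, D. Benkeser, and R. Nabi. Flexible nonparametric inference for causal effects under the front-door model. arXiv:2312.10234, 2023.

J. M. Hammersley. On estimating restricted parameters. *Journal of the Royal Statistical Society B*, 12(2):192–240, 1950.

Y. Jung. Debiased front-door learners for heterogeneous effects. arXiv:2509.22531, 2025.

Y. Jung, J. Tian, and E. Bareinboim. Estimating identifiable causal effects through double machine learning. In *AAAI*, 2021.

Y. Jung, J. Tian, and E. Bareinboim. Unified covariate adjustment for causal inference. In *NeurIPS*, 2024.

E. H. Kennedy. Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469, 2022.

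J. Pearl. Causal diagrams for empirical research. *Biometrika*, 82(4):669–710, 1995.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89(427):846–866, 1994.

Y. Wang, A. Bhattacharyya, J. Tian, and N. V. Vinodchandran. PAC style guarantees for doubly robust generalized front-door estimator.

## A RELATED WORK

The closest analysis we know is that of Guo et al. [2023]. For a binary treatment, they derive the second-order remainder of the front-door functional and bound it by products of $L^2$ errors. They assume lower bounds on the true and fitted denominators and a uniform bound on the fitted regression. Their analysis covers continuous mediators, which ours does not. To reach (3) by their route, one would have to derive that remainder, remove the bound on the regression, convert the errors to divergences, and bound the variance. In our proof the remainder is a one-line identity, and one list of error estimates controls both bias and variance. Other guarantees for debiased estimators appear in Chernozhukov et al. [2023] and Jung et al. [2024].

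The ingredients of our proof are known. Pearl [1995] obtained the front-door formula by composing two back-door adjustments. Jung et al. [2021] build influence functions from back-door components, and Kennedy [2022, §3.4.3] presents the product rule as a way to derive influence functions. Jung [2025] uses a product of two back-door effects for a binary mediator. The back-door score goes back to Robins et al. [1994], and its bias formula is standard [Kennedy, 2022]. Inequality (5) below is the one behind the bound of Hammersley [1950] and Chapman and Robbins [1951]. Csillag et al. [2024] use a version of it for causal regression. Flooring fitted probabilities is also standard practice. Our contributions are the use of the product decomposition to prove (3), and the counterexamples.

## B MODEL DESCRIPTION

The variables $A$ and $Z$ are discrete, $Y$ is real, and $X$ is arbitrary. We write $\pi(a\mid x)=\Pr[A(x)=a]$ and $q(z\mid a,x)=\Pr[Z(a,x)=z]$, and $m$ for the conditional mean of $Y$. Hats denote the same quantities under the models.

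### B.1 BACK-DOOR ADJUSTMENT

The edges are $X\to A$, $X\to Y$ and $A\to Y$. The target is $\psi^{\rm BD}=\mathbb E_x\,m(a^*,x)$, and $\psi_n^{\rm BD}$ is the sample mean of

$$\phi^{\rm BD}=\widehat m(a^*,X)+\frac{\mathbf 1[A=a^*]}{\widehat\pi(a^*\mid X)}\big(Y-\widehat m(a^*,X)\big).$$

### B.2 FRONT-DOOR ADJUSTMENT

The edges are $A\to Z\to Y$, an edge from $X$ to each of these three variables, and a bidirected edge $A\leftrightarrow Y$. Suppressing the dependence on $x$, put

$$f_z=q(z\mid a^*),\qquad g_z=\sum_a\pi(a)\,m(a,z),\qquad \widehat f_z=\widehat q(z\mid a^*),\qquad \widehat g_z=\sum_a\widehat\pi(a)\,\widehat m(a,z).$$

Then (1) reads $\psi^*=\mathbb E_x\sum_z f_zg_z$. The estimator $\psi_n$ is the sample mean of

$$\phi=\sum_z\widehat f_z\,\widehat m(A,z)+\frac{\mathbf 1[A=a^*]}{\widehat\pi(a^*)}\Big(\widehat g_Z-\sum_z\widehat f_z\,\widehat g_z\Big)+\frac{\widehat f_Z}{\widehat q(Z\mid A)}\big(Y-\widehat m(A,Z)\big), \tag{4}$$

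where the last term is zero if $\widehat f_Z=0$. The floored estimator $\widetilde\psi_n$ is the sample mean of $\widetilde\phi$, which is (4) with only the two denominators replaced, by

$$\widetilde\pi=\max\{\widehat\pi(a^*),\mu_A\},\qquad \widetilde q(z\mid a)=\max\{\widehat q(z\mid a),\mu_Z\}.$$

## C PROOFS

We write $\lesssim$ for an inequality up to a factor depending only on $V$ and the overlap constants. We use two facts.

First, Cauchy–Schwarz applied to $\mathbb E_P[(d\widehat P/dP-1)h]$ gives

$$(\mathbb E_{\widehat P}h-\mathbb E_Ph)^2\le\chi^2(\widehat P\|P)\;\mathbb E_Ph^2. \tag{5}$$

In particular, the squared error of any probability is at most $\chi^2$, and that of a conditional mean of $Y$ is at most $V\chi^2$.

Second, let $B$ be an event of probability $p>0$, and let $\mathbb E[W\mid B]=\theta$. For constants $\widehat\theta$ and $\widehat p>0$, we have $\mathbb E[\mathbf 1_B(W-\widehat\theta)]=p(\theta-\widehat\theta)$. So the *back-door score* has bias

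$$\mathbb E\Big[\widehat\theta+\frac{\mathbf 1_B}{\widehat p}(W-\widehat\theta)\Big]-\theta=\frac{(\widehat\theta-\theta)(\widehat p-p)}{\widehat p}. \tag{6}$$

### C.1 BACK-DOOR ADJUSTMENT

*Proof of Theorem 2.2.* Condition on $X=x$. By (5) and (6), the squared bias of $\phi^{\rm BD}$ is at most $V\alpha\eta/\mu^2$. Its second moment is $\lesssim1+\widehat m(a^*,x)^2\lesssim1+\eta$. Averaging over $x$ and using Jensen's inequality, the mean-squared error of $\psi_n^{\rm BD}$ is $\lesssim(1+\mathbb E\eta)/n+\mathbb E[\alpha\eta]$. Markov's inequality finishes the proof. ∎

### C.2 FRONT-DOOR ADJUSTMENT

*Proof of Theorem 2.4.* Assume $\Delta<\infty$, since otherwise there is nothing to prove. Let $\delta(x)^2$ be the sum of the four terms of $D$, with the expectations taken conditionally on $X=x$. Minkowski's and Jensen's inequalities give $\mathbb E_x\delta^4\le\Delta^2$.

In Steps 1–3 we condition on $X=x$, where $\delta=\delta(x)<\infty$, and $\|\cdot\|$ is the conditional $L^2$ norm.

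**Step 1: two back-door scores.** Let $S=\{z:f_z>0\}$. Overlap gives $|S|\le1/\mu_Z$. Since $\delta<\infty$, we have $\widehat f_z=0$ outside $S$. For $z\in S$, the back-door scores for $f_z$ and $g_z$ are

$$F_z=\widehat f_z+\frac{\mathbf 1[A=a^*]}{\widetilde\pi}\big(\mathbf 1[Z=z]-\widehat f_z\big),\qquad G_z=\widehat m(A,z)+\frac{\mathbf 1[Z=z]}{\widetilde q(z\mid A)}\big(Y-\widehat m(A,z)\big).$$

Almost surely,

$$\widetilde\phi=\sum_{z\in S}T_z,\qquad T_z=\widehat f_z\,G_z+\widehat g_z\,(F_z-\widehat f_z).$$

Indeed, the terms $\widehat f_zG_z$ sum to the first and third terms of $\widetilde\phi$. The others sum to its second term, because $Z\in S$ when $A=a^*$.

Now fix $z\in S$ and drop it from the notation. Thus $m,\widehat m,q,\widetilde q$ are functions of $A$, and $g=\mathbb Em$.

**Step 2: the errors.** Flooring an estimate at a lower bound for the true value cannot increase its error. So (5) gives

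$$|\widehat f-f|\le\delta,\qquad|\widetilde\pi-\pi(a^*)|\le\delta,\qquad\|\widetilde q-q\|\le\delta.$$

Using (5) and $q\ge\mu_Z$,

$$\|\widehat m-m\|^2\le\frac V{\mu_Z}\sum_a\pi(a)\,q(a)\,\chi^2\big(\widehat Y(a,z,x)\|Y(a,z,x)\big)\le\frac V{\mu_Z}\,\delta^2.$$

Since $|m|\le\sqrt V$, it follows that $\|\widehat m\|\lesssim1+\delta$. Applying (5) to $\widehat A(x)$ and $A(x)$ with $h=\widehat m$ gives

$$|\widehat g-g|\le|\widehat g-\mathbb E\widehat m|+\|\widehat m-m\|\le\delta\|\widehat m\|+\|\widehat m-m\|\lesssim\delta+\delta^2.$$

**Step 3: the moments of $T$.** We have $\widehat f\le1$ and $|F-\widehat f|\le1/\mu_A$. We also have $\|G\|\lesssim1+\|\widehat m\|$ and $|g|\le\sqrt V$. Hence

$$\|T\|\le\|G\|+|\widehat g|/\mu_A\lesssim1+\delta^2. \tag{7}$$

The bias of $T$ is

$$\mathbb ET-fg=\widehat f\,(\mathbb EG-g)+\widehat g\,(\mathbb EF-f)-(\widehat f-f)(\widehat g-g).$$

Apply (6) to $F$, and to $G$ conditionally on $A$:

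$$\mathbb EF-f=\frac{(\widehat f-f)(\widetilde\pi-\pi(a^*))}{\widetilde\pi},\qquad\mathbb EG-g=\mathbb E\,\frac{(\widehat m-m)(\widetilde q-q)}{\widetilde q}.$$

Both are $\mathcal O(\delta^2)$ by Step 2 and Cauchy–Schwarz. If $\delta\le1$, then $|\widehat g|\lesssim1$ and $|\widehat g-g|\lesssim\delta$, so

$$|\mathbb ET-fg|\lesssim\delta^2. \tag{8}$$

If $\delta>1$, then (8) already follows from (7) and $|fg|\le\sqrt V$.

**Step 4: averaging.** Sum (7) and (8) over the at most $1/\mu_Z$ points of $S$, and then average over $x$. This gives $\mathbb E\widetilde\phi^2\lesssim1+\mathbb E\delta^4$ and $|\mathbb E\widetilde\phi-\psi^*|\lesssim\mathbb E\delta^2$. Therefore

$$\mathbb E(\widetilde\psi_n-\psi^*)^2=\frac{\operatorname{Var}\widetilde\phi}{n}+(\mathbb E\widetilde\phi-\psi^*)^2\lesssim\frac{1+\mathbb E\delta^4}{n}+(\mathbb E\delta^2)^2\lesssim\frac1n+\Delta^2.$$

Markov's inequality gives (3) for $\widetilde\psi_n$, and enlarging the constant makes it strict. Under (2), $\widetilde\phi=\phi$ almost surely, so both bounds hold for $\psi_n$. ∎

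*Remark.* The score $G_z$ enters only through $\widehat f_zG_z$. The proof therefore also works with the lower floor $\widetilde q=\max\{\widehat q,\mu_Z\widehat f_z\}$, taking $\widehat f_zG_z=0$ when $\widehat f_z=0$. This floor still lies below $q$, and it keeps $\widehat f_z/\widetilde q\le1/\mu_Z$. Consequently, under Assumption 2.3, inequality (3) holds for $\psi_n$ whenever its two weights $1/\widehat\pi(a^*)$ and $\widehat f_z/\widehat q(z\mid a)$ are uniformly bounded. The constants then depend on that bound as well.

### C.3 FAILURE WITHOUT A LOWER BOUND ON THE DENOMINATORS

*Proof of Proposition 2.5.* Let $X$ be constant, let $A$ and $Z$ be independent fair bits, and let $a^*=1$. Fix $0<t<\min\{\frac12,\frac1{2n\varepsilon}\}$. Consider two instances.

1. Let $Y=Z$. The models are exact except that $\widehat\pi(1)=t$. Then $\psi^*=\frac12$, and (4) gives $\phi-\psi^*=A(Z-\frac12)/t$.
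2. Let $Y$ be an independent fair sign. The models are exact except that $\widehat q(1\mid0)=t$. Then $\psi^*=0$, and (4) gives $\phi=Y/(2\widehat q(Z\mid A))$.

Each instance satisfies Assumption 2.3 with the stated constants, and violates exactly one of the two conditions in (2). Its only inexact model is a $\mathrm{Bernoulli}(t)$ in place of a $\mathrm{Bernoulli}(\frac12)$. For this pair $\chi^k=(1-2t)^k\le1$, so $D,\Delta\le1$.

In both instances, $\xi=\phi-\psi^*$ is symmetric, and $|\xi|=1/(2t)$ with probability at least $\frac14$. Condition on this event for the first observation, and on the sum $s$ of the other $n-1$ values of $\xi$. At least one of the two equally likely numbers $s\pm1/(2t)$ has absolute value at least $1/(2t)$. Hence $|\psi_n-\psi^*|\ge1/(2nt)>\varepsilon$ with probability at least $\frac18$. ∎

*Remark.* Reversing the arguments of the divergences does not rescue the printed statement. Keep $A$ and $Z$ as above with exact models, let $Y=0$, and let $\widehat Y(a,z)$ be uniform on $\{0,2z/t\}$. The reversed divergences are at most $1$, while $\phi-\psi^*=(2A-1)(Z-\frac12)/t$. The same argument applies.
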